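\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Sharp Invertibility Conditions for Observation-Driven Models\\ with a Given Marginal Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The feasible invertibility condition of Blasques, Gorgi, Koopman and Wintenberger uses only the marginal distribution of the data, and it changes when the time-varying parameter is reparametrized. We show that, once optimized over reparametrizations, it is the best possible condition of its kind. For controllable scalar filters, the optimized coefficient is the supremum of the Lyapunov exponent over all stationary ergodic processes with the given marginal. If it is negative, the filter is invertible under all of these processes. If it is positive, invertibility fails under one of them. Its sample version converges uniformly, with no sieve or roughness penalty, and yields a consistent maximum likelihood estimator. For the EGARCH model with small gain $\alpha$ and data of tail index $r>1$, the boundary lies at $1-\beta\asymp\alpha^r$, whereas the known marginal condition requires $1-\beta\gtrsim\alpha/\log(1/\alpha)$.
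\end{abstract}

\section{Introduction}

An observation-driven model updates a time-varying parameter through a recursion $f_{t+1}=\phi(f_t,y_t,\theta)$. Examples are the EGARCH model of \cite{N91} and the score-driven models of \cite{CKL} and \cite{HL}. Likelihood inference relies on the filter being invertible, which means that it forgets its initialization. This property can fail; see \cite{CT} and \cite{So}. \cite{SM} derive it from the contraction condition $E\log\sup_f|\partial\phi/\partial f|<0$ of \cite{Bo}. \cite{Wi}, for EGARCH, and \cite{BGKW}, for a general class of possibly misspecified models, make the condition feasible by replacing the expectation with a sample average.

The feasible condition ignores serial dependence, since shuffling the sample does not change it. Whenever it certifies a filter, it does so for every stationary ergodic process with the same marginal distribution. This raises a question that does not seem to have been asked. \emph{For which parameters is a filter invertible under every stationary ergodic process with a given marginal distribution, and can this set be estimated?}

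We answer the question for scalar filters, up to a boundary case. Invertibility is unaffected by a smooth change of the variable $f_t$, but the contraction coefficient is affected. Let $\Gamma$ be its infimum over all such changes. We prove that $\Gamma$ is the value of a transport problem. Under a controllability condition it is also the supremum of the Lyapunov exponent over all stationary ergodic processes with the given marginal, and when $\Gamma>0$ we construct such a process under which the filter is not invertible. Thus the choice of coordinate is the only thing that can be improved in the condition of \cite{BGKW} without using serial dependence. We then show that the coordinate can be chosen from the data without overfitting, and we find the order of the boundary for the EGARCH model.

Existing sufficient conditions are of three types. Data-free conditions, such as those of \cite{DLOD}, give stability for every data sequence and allow a constant weight matrix. Marginal conditions are those above, stated in a fixed coordinate. Multi-step conditions \citep{Bo,SM,BBKL} use the joint law of several observations. They can certify more for a particular process, and our results identify when such information is indispensable.

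Several ingredients have precedents. \cite{BKL} observe that stationarity regions obtained by contraction depend on the parametrization. \cite{St} and \cite{GS} use weights and changes of metric for independent random maps. Our duality formula is of the type studied in ergodic optimization and ergodic transport \citep{Je,LM}, and it is proved by the usual separation argument. Gluing orbit segments into loops goes back to the specification method \citep{Si}, and controllability is a standard tool for nonlinear time series \citep[Chapter 7]{MT}. The main new step is a gluing construction that reproduces the marginal distribution \emph{exactly}. It gives both the converse and the absence of overfitting.

Section \ref{sec2} describes the difficulty in an example. Section \ref{sec3} characterizes the sharp region and Section \ref{sec4} estimates it. Section \ref{sec5} treats specific models and Section \ref{sec6} concludes. Proofs are in the Appendix.

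\section{Motivation}\label{sec2}

After a shift of the log-variance, the EGARCH(1,1) filter can be written as
\begin{equation}\label{eg}
f_{t+1}=\beta f_t+\alpha\big(\xi(y_t)e^{-f_t/2}-1\big),\qquad \xi(y)=k_+y^++k_-y^-,
\end{equation}
where we take $\alpha,k_+,k_->0$ and $0<\beta<1$. Its state space is $[-\alpha/(1-\beta),\infty)$. The condition of \cite{SM} and \cite{Wi} is
\begin{equation}\label{old}
E\log\max\Big\{\beta,\ \frac{\alpha}{2}\,e^{\alpha/(2-2\beta)}\,\xi(y_0)-\beta\Big\}<0 .
\end{equation}
For $\alpha=0.15$ and $\beta=0.99$, the factor multiplying $\xi(y_0)$ is about $136$. For a fixed marginal without an atom at zero and $\beta\ge1/2$, condition (\ref{old}) forces this factor to be bounded. It therefore requires $1-\beta\gtrsim\alpha/\log(1/\alpha)$ as $\alpha\to0$.

The condition is severe because it evaluates the filter at its most sensitive state at every step. This is partly an artifact of the coordinate: the filter cannot stay in that state, since an ordinary observation throws it far away. But part of the danger is real. A long calm spell followed by a crash does amplify small errors, and the marginal distribution does not exclude such spells. The next section separates the two effects exactly.

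\section{Invertibility under a given marginal distribution}\label{sec3}

Consider the model $y_t|f_t\sim p(y_t|f_t,\theta)$ with filter
\[
\hat f_{t+1}(\theta)=\phi(\hat f_t(\theta),y_t,\theta),\qquad t\in\mathbb N .
\]
Here $\theta$ lies in a compact set $\Theta\subset\R^d$, and $\phi$ maps $\F\times\R\times\Theta$ into a closed, possibly unbounded interval $\F\ni0$ with nonempty interior $\F^\circ$. In our examples, an affine change of variable brings the state space to this form. We write $\dot\phi=\partial\phi/\partial f$. Let $P$ be a probability on $\R$, let $Y\sim P$, and let $\mathcal E(P)$ be the class of stationary ergodic processes $\{y_t\}_{t\in\mathbb Z}$ with marginal $P$. The model may be misspecified. We assume the following throughout.
\begin{description}
\item[C1:] The functions $\phi$ and $\dot\phi$ are jointly continuous. There are $\rho\in(0,1)$ and a continuous $b\ge1$ with $E\log b(Y)<\infty$ such that $|\phi(f,y,\theta)|\le\rho|f|+b(y)$ and $|\dot\phi(f,y,\theta)|\le b(y)$.
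\end{description}

Following \cite{BGKW}, we call the filter \emph{continuously invertible} on a compact $U\subseteq\Theta$ if there is a stationary ergodic sequence $\{\tilde f_t\}$ such that $\|\hat f_t-\tilde f_t\|_U\to0$ exponentially fast almost surely, for every continuous initialization $\hat f_0$. Here $\|\cdot\|_U$ is the supremum norm. When $U=\{\theta\}$, we say that the filter is invertible at $\theta$.

Under \textbf{C1}, the compact intervals
\[
J_t=\Big\{f\in\F:\ |f|\le1+\sum_{j\ge0}\rho^jb(y_{t-1-j})\Big\}
\]
satisfy $\phi(J_t,y_t,\theta)\subseteq J_{t+1}$, and $\hat f_t\in J_t$ as soon as $\rho^t|\hat f_0|\le1$. By the subadditive ergodic theorem of \cite{Ki}, every process in $\mathcal E(P)$ has a non-random Lyapunov exponent
\[
\lambda(\theta)=\lim_{t\to\infty}\frac1t\log\sup_{\hat f_0\in J_0}\Big|\frac{\partial\hat f_t(\theta)}{\partial\hat f_0}\Big|\in[-\infty,\infty).
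\]

Now replace $f$ by $h(f)$, where $h'=e^u$ and $u:\F\to\R$ is continuous. The Lipschitz coefficient of the update becomes
\begin{equation}\label{lam}
\Lambda^u(y,\theta)=\sup_{f\in\F}\,|\dot\phi(f,y,\theta)|\,e^{u(\phi(f,y,\theta))-u(f)} .
\end{equation}
The condition of \cite{BGKW} is $E\log\Lambda^0(Y,\theta)<0$. We define
\[
\Gamma(\theta)=\inf_uE\log\Lambda^u(Y,\theta),
\]
where the expectation is read as $+\infty$ if the positive part is not integrable.

\begin{proposition}\label{suff}
For every process in $\mathcal E(P)$ we have $\lambda(\theta)\le\Gamma(\theta)$, and the filter is continuously invertible on every compact subset of $\Theta_0=\{\theta\in\Theta:\Gamma(\theta)<0\}$.
\end{proposition}

To evaluate $\Gamma$ one need not guess a coordinate. Let $\Pi(\theta)$ be the set of laws of pairs $(F,Y)$ in $\F\times\R$ such that
\[
Y\sim P\qquad\text{and}\qquad\phi(F,Y,\theta)\overset{d}{=}F .
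\]
The dependence between $F$ and $Y$ is otherwise unrestricted.

\begin{theorem}\label{dual}
For every $\theta\in\Theta$,
\[
\Gamma(\theta)=\max_{\pi\in\Pi(\theta)}E_\pi\log|\dot\phi(F,Y,\theta)| .
\]
\end{theorem}

A maximizer defines a stationary process, obtained by drawing $y_t$ from $\pi(\cdot|f_t)$ and updating with $\phi$. This does not yet give a converse to Proposition \ref{suff}. The process need not be ergodic, and its ergodic components can have the wrong marginals. Moreover, an unstable stationary path need not be reached from any fixed initial value.

To overcome both obstacles we use two more conditions, stated for a fixed $\theta$. Call a step $f\mapsto\phi(f,y,\theta)$ \emph{regular} if $f\in\F^\circ$, $\phi$ is continuously differentiable in $(f,y)$ near that point, and both partial derivatives are nonzero there.
\begin{description}
\item[C2:] $P$ has a density that is bounded away from zero on compact sets. The variables $\log^-|\dot\phi(f,Y,\theta)|$, $f\in\F$, are uniformly integrable, and $\dot\phi(\cdot,y,\theta)$ is Lipschitz with constant $b(y)$.
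\item[C3:] For $P$-almost every $y$, $\phi(\F,y,\theta)\subseteq\F^\circ$. Every point of $\F^\circ$ can be reached from every point of $\F^\circ$ by finitely many regular steps. For some $a\in\F^\circ$ there is a regular step from $a$ to $a$ with $|\dot\phi|\ne1$.
\end{description}
Condition \textbf{C2} says that all observations are possible and that they rarely make the derivative nearly vanish. Condition \textbf{C3} says that observations can steer the filter through its state space. Neither condition is a contraction requirement. Both are verified in Section \ref{sec5}.

\begin{theorem}\label{sharp}
Let \textbf{C2} and \textbf{C3} hold at $\theta$. Then
\[
\Gamma(\theta)=\sup_{\{y_t\}\in\mathcal E(P)}\lambda(\theta).
\]
If $\Gamma(\theta)>0$, there is a process in $\mathcal E(P)$ under which the filter is not invertible at $\theta$. More precisely, for Lebesgue-almost every $a'\in\F$, the difference between the filters initialized at $a$ and at $a'$ fails to converge to zero with positive probability.
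\end{theorem}

When \textbf{C2} and \textbf{C3} hold on $\Theta$, we therefore have
\[
\{\Gamma<0\}\ \subseteq\ \{\theta:\text{the filter is invertible under every process in }\mathcal E(P)\}\ \subseteq\ \{\Gamma\le0\}.
\]
No sufficient condition that depends only on $\theta$ and $P$, however it is derived, can hold at a point where $\Gamma(\theta)>0$.

\section{Maximum likelihood on the estimated sharp region}\label{sec4}

Fix a small $\delta\in(0,1)$. Define $\Lambda^u_\delta$ and $\Gamma_\delta$ by replacing $|\dot\phi|$ with $|\dot\phi|\vee\delta$ in (\ref{lam}), and set
\[
\hat\Gamma_n(\theta)=\inf_u\frac1n\sum_{t=1}^n\log\Lambda^u_\delta(y_t,\theta),\qquad
\hat\Theta_n=\{\theta\in\Theta:\hat\Gamma_n(\theta)\le-\delta\}.
\]
The objective is convex in $u$, and any trial function gives an upper bound. The infimum runs over \emph{all} continuous functions, separately for each sample and each $\theta$. One might expect this freedom to certify unstable filters. Asymptotically it does not.

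\begin{theorem}\label{emp}
Let \textbf{C2} and \textbf{C3} hold at every $\theta\in\Theta$. Then $\Gamma_\delta$ is continuous and, for every process in $\mathcal E(P)$,
\[
\|\hat\Gamma_n-\Gamma_\delta\|_\Theta\xrightarrow{a.s.}0,\qquad n\to\infty .
\]
Moreover, $\Gamma_\delta(\theta)\downarrow\Gamma(\theta)$ as $\delta\downarrow0$.
\end{theorem}

Let $\hat l_t(\theta)=\log p(y_t|\hat f_t(\theta),\theta)$ and $\hat L_n=n^{-1}\sum_{t=1}^n\hat l_t$. On $\Theta_0$, define $l_t$ in the same way from $\tilde f_t$, and put $L=El_0$. Let $\hat\theta_n\in\hat\Theta_n$ maximize $\hat L_n$ over $\hat\Theta_n$ up to an error $1/n$. We use likelihood conditions of the same form as in \cite{BGKW}.
\begin{description}
\item[M1:] $\log p$ is finite and continuous. For each compact $U\subseteq\Theta_0$, we have $E\|l_0\vee0\|_U<\infty$, and $\|\hat l_t-l_t\|_U\le\eta_t\|\hat f_t-\tilde f_t\|_U$ for large $t$, where $\{\eta_t\}$ is stationary and $E\log^+\eta_0<\infty$.
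\item[M2:] $L$ has a unique maximizer $\theta^*$ on $\Theta_0$, and $L(\theta^*)$ is finite.
\end{description}
Condition \textbf{M1} transfers invertibility to the likelihood. Condition \textbf{M2} identifies the true or pseudo-true parameter.

\begin{theorem}\label{mle}
Let the conditions of Theorem \ref{emp} and \textbf{M1}--\textbf{M2} hold. Suppose that $\Gamma_\delta(\theta^*)<-\delta$, which is the case for all small $\delta$. Then $\hat\theta_n\xrightarrow{a.s.}\theta^*$ for every continuous initialization.
\end{theorem}

As $\delta\downarrow0$, the regions $\{\Gamma_\delta<-\delta\}$ exhaust $\Theta_0$. The stabilized estimator thus extends to the whole sharp region, and no mixing assumption is needed.

\section{Some examples}\label{sec5}

Besides (\ref{eg}), we consider the Student's $t$ location filter of \cite{HL},
\begin{equation}\label{loc}
f_{t+1}=\omega+\beta f_t+\alpha\psi(y_t-f_t),\qquad\psi(x)=\frac{x}{1+x^2/s^2},\qquad s=\sigma\sqrt v,
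\end{equation}
with $\alpha>0$ and $0<\beta<1$. Since $\max|\psi|=s/2$, its state space is the interval with centre $\bar\omega=\omega/(1-\beta)$ and half-length $\alpha s/(2-2\beta)$.

\begin{proposition}\label{ver}
Let $E\log^+|Y|<\infty$, and let $P$ have a density that is bounded away from zero on compact sets and bounded above by a multiple of $1/(1+|y|)$. Then (\ref{eg}) and (\ref{loc}) satisfy \textbf{C1}--\textbf{C3} on compact sets of the stated parameter values.
\end{proposition}

\subsection{EGARCH model}

\begin{theorem}\label{egarch}
Let the density of $P$ lie between two positive multiples of $(1+|y|)^{-r-1}$, where $r>1$. There are positive constants $\alpha_0,C_1,C_2$, depending only on $P$ and $k_\pm$, such that the following holds for (\ref{eg}) when $\alpha\le\alpha_0$ and $1/2\le\beta<1$.
\begin{enumerate}
\item[(a)] If $1-\beta\ge C_1\alpha^r$, then $\Gamma<0$, and the filter is invertible under every process in $\mathcal E(P)$.
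\item[(b)] If $1-\beta\le C_2\alpha^r$, then $\Gamma>0$, and the filter is not invertible under some process in $\mathcal E(P)$.
\end{enumerate}
\end{theorem}

The admissible persistence is thus governed by the tail index of the data. Consider the scaling $1-\beta\asymp\alpha^2$ of the diffusion limit of \cite{N90}, with $\alpha$ small. Condition (\ref{old}) always fails there. Nevertheless, the marginal distribution guarantees invertibility when $r>2$, and it cannot do so when $r<2$. Part (b) is proved by arranging about $\alpha^{-r}$ observations in decreasing order of $\xi$ and repeating the pattern, so that the calmest spell is followed by the largest shock.

\subsection{Student's $t$ location model}

Fix $P$, $\bar\omega$, $s$ and $\alpha<1$ in (\ref{loc}), and let $\beta\to1$. The state space grows to $\R$ and $\min\psi'=-1/8$, so $E\log\Lambda^0\to\log(1+\alpha/8)>0$. Hence the condition of \cite{BGKW} excludes all sufficiently persistent filters, whatever the data. The optimized condition does not.

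\begin{theorem}\label{location}
Let $0<\alpha\le\beta<1$ in (\ref{loc}), and let $P$ be any distribution with
\begin{equation}\label{mad}
E|Y-\bar\omega|\le\sigma\sqrt v\,\Big(1-\frac{\alpha}{2(1+\beta)}\Big).
\end{equation}
Then $\Gamma\le\log\beta<0$. The bound $\Gamma\le\log\beta$ becomes false if the right-hand side of (\ref{mad}) is increased.
\end{theorem}

In particular, a mean absolute deviation from $\bar\omega$ of at most $\frac34\sigma\sqrt v$ is sufficient for all $0<\alpha\le\beta<1$.

\begin{remark}
Theorem \ref{dual} also captures the classical stabilizing effect of concavity \citep{Ch}. The Beta-$t$-GARCH update studied by \cite{BGKW} is nondecreasing and concave in $f>0$, with intercept $\omega>0$. Hence $0\le f\dot\phi\le\phi-\omega$. It satisfies \textbf{C1} when $0\le\beta<1$ and $E\log^+|Y|<\infty$. For a maximizing pair put $F'=\phi(F,Y)$. The variable $\log(F'/F)$ is bounded above, so it has mean zero by (\ref{bal}) below. Thus $\Gamma\le E\log(1-\omega/F')<0$.
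\end{remark}

\section{Conclusion}\label{sec6}

Optimized over reparametrizations, the one-step contraction condition extracts everything that the marginal distribution can say about invertibility, apart from the case $\Gamma=0$, which we leave undecided. The resulting region can be estimated under ergodicity alone, and it supports consistent maximum likelihood estimation. Our converse concerns scalar filters driven by the current observation, and the process that it constructs need not have conditional densities. Filters with several states or lagged observations are not covered. For the EGARCH model we have found the order of the boundary but not its constant.

\appendix
\section*{Appendix}

We suppress $\theta$ when it is fixed. For a measure $\mu$ we write $\mu g=\int g\,d\mu$, and $|\mu|$ is its mass. For $\delta\in[0,1)$ put
\[
c=\log(|\dot\phi|\vee\delta)\le\log b,\qquad\Delta u(f,y)=u(\phi(f,y))-u(f),\qquad g_u(y)=\sup_f\,(c+\Delta u)(f,y).
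\]
Thus $\Gamma_\delta=\inf_uPg_u$ and $\Gamma_0=\Gamma$. We use three elementary facts.

\emph{Words.} A word is a finite sequence $W=(y_1,\dots,y_T)$ of observations, called letters, and $\Phi_W=\phi(\cdot,y_T)\circ\dots\circ\phi(\cdot,y_1)$. Its \emph{reward} $\Sigma(W,f)$ is the sum of $c$ along the path started at $f$. The \emph{occupation measure} of a random word is $E\sum_{i\le T}\mathbf 1\{y_i\in\cdot\}$. By \textbf{C1}, $\Phi_W$ maps a compact interval into itself, so it has a fixed point. Telescoping gives, for every $u$,
\begin{equation}\label{tel}
\sum_{i\le T}g_u(y_i)\ge\Sigma(W,f)\qquad\text{whenever }\Phi_W(f)=f .
\end{equation}

\emph{Balance.} If real variables $X$ and $X'$ have the same law, then $\Pr(X\le x<X')=\Pr(X'\le x<X)$ for all $x$. Integration gives
\begin{equation}\label{bal}
E(X'-X)^+=E(X'-X)^- .
\end{equation}
So $X'-X$ is integrable with mean zero whenever it has an integrable upper bound.

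\emph{Drift.} Take $\rho'\in(\rho,1)$, $\kappa=-\log\rho'$ and $B=\rho'b/(\rho'-\rho)$. Then $|\phi(f,y)|\le\max\{\rho'|f|,B(y)\}$. For $k_j>0$, the functions $V_j(f)=\log^+(|f|/k_j)$ and $b_j=\log^+(B/k_j)$ therefore satisfy
\begin{equation}\label{dr1}
\Delta V_j(f,y)\le b_j(y)-\min\{\kappa,V_j(f)\}.
\end{equation}
Choose $k_j\uparrow\infty$ such that $b_1\le\log b$ and $\sum_jPb_j\le\kappa/2$. The sums $V=\sum V_j$, $\bar b=\sum b_j$ and $w=\sum\min\{\kappa,V_j\}$ are locally finite, hence continuous, and
\begin{equation}\label{dr2}
\Delta V(f,y)\le\bar b(y)-w(f),\qquad P\bar b<\infty,\qquad w(f)\to\infty\ \text{ as }|f|\to\infty .
\end{equation}

\begin{proof}[Proof of Proposition \ref{suff}]
Let $\Phi_{s,t}$ be the map of the word $(y_s,\dots,y_{t-1})$. For compact $U\subseteq\Theta$, let $D_{s,t}(U)$ be the supremum of $|\Phi_{s,t}'(f,\theta)|$ over $f\in J_s$ and $\theta\in U$. This family is submultiplicative, so $t^{-1}\log D_{0,t}(U)$ converges a.s.\ to $\lambda(U)=\inf_tt^{-1}E\log D_{0,t}(U)$.

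Take $\delta=0$ and $u$ with $Pg_u^+<\infty$. By the chain rule,
\[
\log D_{0,t}(\{\theta\})\le\sum_{s=0}^{t-1}g_u(y_s)+\max_{J_0}u-\min_{J_t}u .
\]
The last term is stationary, so it is $o(t)$ in probability. The ergodic theorem gives $\lambda(\theta)\le Pg_u$, and hence $\lambda(\theta)\le\Gamma(\theta)$.

If $\lambda(\theta)<0$, then $E\log D_{0,t}(\{\theta\})<0$ for some $t$. By continuity and monotone convergence, the same holds for a compact neighbourhood $U$ of $\theta$, so $\lambda(U)<0$. The intervals $\Phi_{-t,0}(J_{-t},\theta')$ are nested. Their maximal length over $\theta'\in U$ is at most $D_{-t,0}(U)|J_{-t}|$, which has the law of $D_{0,t}(U)|J_0|$. The maximal length thus tends to zero in probability, and a.s.\ by monotonicity. Hence $\Phi_{-t,0}(0,\cdot)$ converges uniformly on $U$ to a continuous function $\tilde f_0$. Its shifts $\tilde f_t\in J_t$ form a stationary ergodic solution of the recursion. If $\rho^s\|\hat f_0\|_U\le1$, then $\|\hat f_t-\tilde f_t\|_U\le D_{s,t}(U)|J_s|$, which vanishes exponentially fast. A finite cover completes the proof.
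\end{proof}

\begin{proof}[Proof of Theorem \ref{dual}]
We prove $\Gamma_\delta=\max_{\pi\in\Pi}\pi c$ for every $\delta\in[0,1)$. The set $\Pi$ is not empty, since $F$ can be the smallest fixed point of $\phi(\cdot,Y)$. Let $\pi\in\Pi$ with $\pi c>-\infty$, and let $Pg_u^+<\infty$. Since $\Delta u\le g_u-c$, (\ref{bal}) gives $\pi\Delta u=0$ and $\pi c\le Pg_u$. Hence $\pi c\le\Gamma_\delta$ on $\Pi$. As $\Gamma_\delta\le P\log b$, we may now assume that $\Gamma_\delta$ is finite.

Let $\mathcal M$ be the set of probabilities on $\F\times\R$ with second marginal $P$, and put $H(\pi)=\pi(c+\Delta V)$. The function $\log b+\bar b-c-\Delta V$ is lower semicontinuous and at least $w$. So $H$ is affine, bounded above and weakly upper semicontinuous on $\mathcal M$, and its superlevel sets are compact. For bounded continuous $u$,
\begin{equation}\label{sel}
\sup_{\pi\in\mathcal M}\{H(\pi)+\pi\Delta u\}=Pg_{V+u}\ge\Gamma_\delta,
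\end{equation}
because a nearly optimal $f$ can be chosen measurably in $y$ from a countable dense set.

Given bounded continuous $u_1,\dots,u_k$, the set
\[
\mathcal S=\{(x_0,\pi\Delta u_1,\dots,\pi\Delta u_k):\ \pi\in\mathcal M,\ -\infty<x_0\le H(\pi)\}
\]
is nonempty, closed and convex. Suppose that it does not contain $(\Gamma_\delta,0,\dots,0)$. Then $\sum_{i=0}^ka_ix_i\le a_0\Gamma_\delta-\epsilon$ on $\mathcal S$ for some $a_i$ and $\epsilon>0$, and necessarily $a_0\ge0$. Since $x_0$ is bounded above on $\mathcal S$, we can increase $a_0$ slightly at the cost of halving $\epsilon$. So we may take $a_0>0$, and then $u=\sum_{i\ge1}a_iu_i/a_0$ contradicts (\ref{sel}).

The compact sets $\{\pi:H(\pi)\ge\Gamma_\delta,\ \pi\Delta u=0\}$, indexed by bounded continuous $u$, therefore have the finite intersection property. A common element $\pi$ belongs to $\Pi$. By (\ref{bal}) and (\ref{dr2}) it has $\pi\Delta V=0$, so $\pi c\ge\Gamma_\delta$.
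\end{proof}

Theorems \ref{sharp} and \ref{emp} rest on the following construction.

\begin{lemma}\label{loop}
Let \textbf{C2} and \textbf{C3} hold, let $\delta\in[0,1)$, and let $\gamma<\Gamma_\delta$. There is a random word $W$ of length $T\ge1$, with $ET<\infty$, such that
\begin{enumerate}
\item[(i)] $\Phi_W(a)=a$ and $|\Phi_W'(a)|\ne1$ almost surely;
\item[(ii)] the occupation measure of $W$ is exactly $(ET)P$;
\item[(iii)] $E\,\Sigma(W,a)>\gamma\,ET$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: steering.} Let $K\subset\F^\circ$ be compact. We claim that there is a constant $C$ with the following property. For $f,f'\in K$ there is a random word $S(f,f')$ that takes $f$ to $f'$, has occupation measure at most $CP$, and has reward at least $-C$.

Fix a chain of regular steps $f=f_0,f_1,\dots,f_k=f'$. By passing through $a$ we can take $k\ge2$. By the implicit function theorem, for $(x,x')$ near $(f_{i-1},f_i)$ the equation $\phi(x,y)=x'$ has a continuously differentiable solution $y_i(x,x')$. Its partial derivatives are $-\dot\phi/\partial_y\phi$ and $1/\partial_y\phi$, and both are bounded away from zero. For endpoints near $(f,f')$, draw the intermediate states independently and uniformly from small intervals around $f_1,\dots,f_{k-1}$, and use the letters $y_i$. Every letter depends on at least one intermediate state. It therefore has a bounded density with bounded support, which by \textbf{C2} is dominated by a multiple of $P$. The derivatives $\dot\phi$ stay away from zero. A finite cover of $K\times K$ proves the claim, with measurable dependence on $(f,f')$.

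The same construction for the chain $a,a,a$ of \textbf{C3} gives a word $S_*$ from $a$ to $a$ with $|\Phi_{S_*}'(a)|\ne1$. We enlarge $C$ so that $S_*$ obeys the same bounds. All steering words below use fresh randomness.

\emph{Step 2: returning.} Put $k_*=k_1e^\kappa$. For almost every $y$, the image of $\F\cap[-k_*,k_*]$ is a compact subset of $\F^\circ$. So if $K$ is large, $\Pr(\phi(f,Y)\in K)\ge1/2$ whenever $|f|\le k_*$. Starting from $f$, apply independent letters with law $P$, and let $\tau\ge0$ be the hitting time of $K$. The expected number of visits to $[-k_*,k_*]$ before $\tau$ is at most $2$. By (\ref{dr1}), $E\Delta V_1(x,Y)\le-\kappa/2+\kappa\mathbf 1\{|x|\le k_*\}$. Optional stopping gives
\begin{equation}\label{ret}
E\tau\le4+2V_1(f)/\kappa .
\end{equation}
By Wald's identity, these letters have occupation measure $(E\tau)P$.

\emph{Step 3: the optimal segment.} Let $\chi(\epsilon)$ be the supremum of $\mu g$ over measures $\mu\le P$ with $|\mu|\le\epsilon$ and functions $g$ equal to $\log b$ or to some $\log^-|\dot\phi(f,\cdot)|$. By \textbf{C1} and \textbf{C2}, $\chi(1)<\infty$ and $\chi(\epsilon)\to0$ as $\epsilon\to0$.

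Let $\pi\in\Pi$ satisfy $\pi c=\Gamma_\delta$. Draw $F_0$ from its first marginal, draw $Y_t$ from $\pi(\cdot|F_t)$, and set $F_{t+1}=\phi(F_t,Y_t)$. Every $(F_t,Y_t)$ has law $\pi$, and $F_t\in\F^\circ$ a.s.\ by \textbf{C3}. Fix $\epsilon\in(0,1)$, and choose $K\ni a$ as in Step 2 with $\Pr(F_0\notin K)\le\epsilon/2$. For a large $N$, let $W'$ be the concatenation
\[
S(a,F_0),\quad(Y_0,\dots,Y_{N-1}),\quad S(F_N,a)
\]
if $F_0,F_N\in K$, and the empty word otherwise. Its occupation measure is $NP-\mu+\nu'$. Here $\mu$ comes from the discarded segments and $\nu'$ from steering, so
\[
\mu\le NP,\qquad|\mu|\le\epsilon N,\qquad\nu'\le2CP .
\]
Since $c\le\log b$, its expected reward is at least $N\Gamma_\delta-N\chi(\epsilon)-2C$.

\emph{Step 4: repairing the marginal.} Let $M=\lceil4\epsilon N\rceil$, with $N$ so large that $M\ge16C$. Given a probability $Q$, build a word from the initial state $a$ as follows.
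\begin{enumerate}
\item Apply $W'$, and then $M$ independent letters with law $Q$.
\item Apply independent letters with law $P$ until the state is some $f\in K$. Let $\zeta$ be the pair formed by $f$ and the derivative at $a$ of the word built so far.
\item Apply $S(f,a)$. If the derivative of the whole word now has modulus one, apply $S_*$ as well.
\end{enumerate}
This word satisfies (i). The conditional law of the third part depends only on $\zeta$. Let $\nu_\zeta$ be its conditional occupation measure plus $\nu'$, so that $\nu_\zeta\le4CP$. Define $Q_\zeta$ by
\[
MQ_\zeta=\mu-\nu_\zeta+(M-|\mu|+|\nu_\zeta|)P .
\]
It has mass one. Since $|\mu|\le M/4$ and $4C\le M/4$,
\begin{equation}\label{Q}
MP/2\le MQ_\zeta\le\mu+2MP .
\end{equation}

Building the word with $Q=Q_\zeta$ produces a new pair $\zeta'$, and this defines a Markov kernel. By (\ref{Q}), the kernel dominates $2^{-M}$ times the law of the pair obtained with $Q=P$. By Doeblin's theorem it has an invariant probability. Draw $\zeta$ from this probability, and let $W$ be the word built with $Q_\zeta$. Its occupation measure is
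\[
NP-\mu+E(MQ_\zeta)+(E\tau)P+E\nu_{\zeta'} .
\]
Since $E\nu_{\zeta'}=E\nu_\zeta$, this equals $(N+M-|\mu|+E|\nu_\zeta|+E\tau)P$. This is (ii), once we know that $E\tau<\infty$.

\emph{Step 5: the cost of the repair.} Put $R=N\chi(\epsilon)+2M\chi(1)$. Since $\Delta V_1\le\log b$, (\ref{ret}) and (\ref{Q}) give $E\tau\le4+2(V_1(a)+R)/\kappa$. Given $\zeta$, each letter drawn from $Q_\zeta$ or $P$ is independent of the state to which it is applied. Hence
\[
E\,\Sigma(W,a)\ge N\Gamma_\delta-N\chi(\epsilon)-R-\chi(1)E\tau-4C .
\]
The constant $C$ depends on $\epsilon$ but not on $N$. Let $N\to\infty$ and then $\epsilon\to0$. Then $ET/N\to1$, and the lower bound divided by $N$ tends to $\Gamma_\delta$. This gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
By Proposition \ref{suff} we may assume $\Gamma>-\infty$. Take $\delta=0$, $\gamma<\Gamma$, and independent copies $W_j$ of the word in Lemma \ref{loop}. Their concatenation has a stationary ergodic version, in which the block covering the origin is length-biased and the origin is uniform in it \citep{Th}. By (ii), its marginal is $P$. A block starts at time $0$ with probability $1/ET$. We condition on this event, under which $W_0,W_1,\dots$ are i.i.d.

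Let $A_j=|\Phi_{W_j}'(a)|$, let $T_j$ be the length of $W_j$, and let $B_j$ be the product of $b$ over its letters. Then $A_j\le B_j$. By (ii) and (iii), $\log B_j$ and $\log A_j$ are integrable. The path started at $a$ returns to $a$ after each block and eventually lies in $J_t$. The law of large numbers gives $\lambda\ge E\log A_0/ET>\gamma$. This proves the formula for $\Gamma$.

Now let $\Gamma>0$ and take $\gamma=0$. Let $d_j$ be the distance, at the start of block $j$, between the paths started at $a'$ and at $a$. By \textbf{C2} and Fubini's theorem, for $P$-almost every $y$ the derivative $\dot\phi(\cdot,y)$ vanishes only on a Lebesgue null set. For such $y$, preimages of null sets under $\phi(\cdot,y)$ are null. By Fubini's theorem again, for almost every $a'$ we have a.s.\ $d_j>0$ for all $j$. Fix such an $a'$.

Choose $\vartheta\in(0,1)$ such that $X_j=\log(\vartheta A_j)$ has positive mean. By the chain rule, $\Phi_{W_j}'$ is Lipschitz with constant $T_jB_j^2$. Put $\varrho_j=(1-\vartheta)A_j/(T_jB_j^2)\le1$. Then $E|\log\varrho_0|<\infty$, and
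\[
d_j\le\varrho_j\quad\Longrightarrow\quad\log d_{j+1}\ge\log d_j+X_j .
\]
Fix $j$, and let $\tau$ be the first $k\ge j$ with $d_k>\varrho_k$. It is a.s.\ finite, because otherwise $d_k\to\infty$ while $d_k\le1$.

Choose $n_0$ such that the events $G_k=\{X_k+\dots+X_{k+n-1}>1\text{ for all }n\ge n_0\}$ have probability at least $1/2$. For an integer $l$, call $k\in[j,\tau]$ a visit if $\log d_k\in(-l-1,-l]$. Whether $k$ is a visit depends only on the blocks before $k$, so it is independent of $(G_k,\varrho_k)$. If $G_k$ occurs at a visit $k$, there is no visit from time $k+n_0$ on. So $G_k$ occurs at no more than $n_0$ visits, and the expected number of visits is at most $2n_0$. For every integer $l_0$ it follows that
\[
\Pr\Big(\sup_{k\ge j}d_k\le e^{-l_0}\Big)\le\Pr(d_\tau\le e^{-l_0})\le2n_0\sum_{l\ge l_0}\Pr(\varrho_0<e^{-l}).
\]
The bound does not depend on $j$, and it vanishes as $l_0\to\infty$. Hence $\Pr(d_k\to0)=0$ on the conditioning event.
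\end{proof}

\begin{proof}[Proof of Theorem \ref{emp}]
Let $P_n$ be the empirical distribution. Almost surely, $P_n\to P$ weakly, $P_n\log b\to P\log b$ and $P_n\bar b\to P\bar b$. Fix such a realization and any sequence $\theta_n\to\theta$. We show that $\hat\Gamma_n(\theta_n)\to\Gamma_\delta(\theta)$. Since $\Theta$ is compact and $\Gamma_\delta$ is finite, this gives both continuity and uniform convergence.

\emph{Upper bound.} The duality formula for $P_n$ provides a maximizer $\pi_n$ at $\theta_n$. By (\ref{bal}) and (\ref{dr2}), $\pi_nw\le P_n\bar b$, so the $\pi_n$ are tight. Along a subsequence with $\pi_n\to\pi$, realize the pairs so that they converge almost surely. Continuity gives $\pi\in\Pi(\theta)$. Fatou's lemma for $\log b-c\ge0$ gives $\limsup\hat\Gamma_n(\theta_n)\le\pi c\le\Gamma_\delta(\theta)$.

The same argument, with $P$ and $\theta$ fixed and $\delta_n\downarrow0$, shows that $\Gamma_\delta(\theta)\downarrow\Gamma(\theta)$.

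\emph{Lower bound.} Let $\gamma<\Gamma_\delta(\theta)$, and take $W$ from Lemma \ref{loop} at $\theta$. Let $\iota_n$ be the quantile function of $P_n$ composed with the distribution function of $P$. By \textbf{C2}, it maps $P$ to $P_n$, and $\iota_n(y)\to y$ for every $y$. Applying $\iota_n$ to each letter of $W$ gives a word $W^{(n)}$ with occupation measure $(ET)P_n$.

Let $a_n$ be the fixed point of $\Phi_{W^{(n)}}(\cdot,\theta_n)$ nearest to $a$, the smaller one in case of a tie. By (i), $\Phi_W(f,\theta)-f$ changes sign at $a$, so $a_n\to a$. The rewards $\Sigma_n=\Sigma(W^{(n)},a_n)$, computed at $\theta_n$, therefore converge to $\Sigma(W,a)$. They are bounded below by the integrable variable $T\log\delta$. Taking expectations in (\ref{tel}) gives $(ET)P_ng_u\ge E\Sigma_n$ for every $u$. By Fatou's lemma,
\[
\liminf_n\hat\Gamma_n(\theta_n)\ge E\,\Sigma(W,a)/ET>\gamma.\qedhere
\]
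\end{proof}

\begin{proof}[Proof of Theorem \ref{mle}]
By Theorem \ref{emp}, $U=\{\Gamma_\delta\le-\delta/2\}$ is a compact subset of $\Theta_0$, and a.s.\ $\theta^*\in\hat\Theta_n\subseteq U$ for large $n$. The rest is Wald's argument, as in \cite{BGKW}. Since $\log^+\eta_t=o(t)$ a.s., Proposition \ref{suff} and \textbf{M1} give $\|\hat L_n-n^{-1}\sum_tl_t\|_U\to0$. By monotone convergence, each $\theta\in U\setminus\{\theta^*\}$ has a neighbourhood $O$ in $U$ with $E\sup_Ol_0<L(\theta^*)$. For any $\epsilon>0$, a finite cover and the ergodic theorem then yield
\[
\limsup_n\sup_{\theta\in U,\ \|\theta-\theta^*\|\ge\epsilon}\hat L_n(\theta)<L(\theta^*)\quad\text{a.s.}
\]
Since $\hat L_n(\hat\theta_n)\ge\hat L_n(\theta^*)-1/n\to L(\theta^*)$, the result follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ver}]
In (\ref{eg}) use the state $x=(f+\alpha/(1-\beta))/2$, and in (\ref{loc}) use $x=f-\bar\omega$. A further rescaling makes the latter state space independent of $\theta$ and affects none of the conditions. Condition \textbf{C1} and the Lipschitz bound hold with $b(y)=C(1+|y|)$.

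For (\ref{eg}), $\dot\phi=\beta(1-\xi(y)/t)$ with $t>0$ depending on the state. The density bound gives $\Pr(|1-\xi(Y)/t|\le\epsilon)\le C\epsilon$ for $\epsilon\le1/2$, uniformly in $t$. For (\ref{loc}), $\dot\phi$ is a rational function of $y-f$ with limit $\beta>0$ at infinity, and the density is bounded. In both cases the uniform integrability in \textbf{C2} follows.

Both updates have the form $x'=\beta x+z$, and $\F^\circ=I/(1-\beta)$, where $I=(0,\infty)$ and $I=(-\alpha s/2,\alpha s/2)$ respectively. An endpoint of $\F$ is reached for only finitely many $y$. From any state, every $z\in I$ is produced by some $y$ with $\partial_y\phi\ne0$: take $y>0$ in the first model and $|y-f|<s$ in the second. The derivative $\dot\phi$ is then a function of $z$, and $|\dot\phi|\in\{0,1\}$ for only finitely many $z$.

Given $x,x'\in\F^\circ$ and a large $k\ge2$, the value $z=(1-\beta)(x'-\beta^kx)/(1-\beta^k)$ lies in $I$ and takes $x$ to $x'$ in $k$ steps. A small perturbation of $(z_1,\dots,z_k)$ that preserves $\sum\beta^{k-i}z_i$ avoids the exceptional values. Finally, take $a=z/(1-\beta)$ for any non-exceptional $z$.
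\end{proof}

\begin{proof}[Proof of Theorem \ref{egarch}]
By Propositions \ref{suff} and \ref{ver} and Theorem \ref{sharp}, it suffices to find the sign of $\Gamma$. Put $m=\alpha/2$, $q=1-\beta$ and $A=m/q$. In the variable $g=f/2\ge-A$, the update and its derivative are
\[
g'=\beta g-m+z,\qquad\dot\phi=\beta-z,\qquad z=m\xi e^{-g}.
\]
The density of $\xi=\xi(Y)$ on $(0,\infty)$ is of exact order $(1+x)^{-r-1}$. Below, $C$ denotes constants that depend only on this law, and $m\le1/4$ is small.

\medskip\noindent(a) Let $(G,Y)$ have a law in $\Pi$, and let $Z$ and $G'$ be the corresponding values of $z$ and $g'$. We first bound the tail of $Z$. For $l\ge1$, put $u_1(g)=\min\{g,1/4-l\}$. Note that $G'-G\ge Z-m$ if $G\le0$, and $G'\ge-m$ if $G\ge0$. So $\Delta u_1\ge1/4$ on $\{G\le-l,\ Z>1/2\}$. On the other hand, $\Delta u_1<0$ forces $G<1/2-l$ and $Z<m$, hence $\xi<e^{1/2-l}$, and in that case $\Delta u_1\ge-m$. By (\ref{bal}),
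\[
\Pr(G\le-l,\ Z>1/2)\le4m\Pr(\xi<e^{1/2-l})\le Cme^{-l}.
\]
For $z\ge1/2$, take $t=(z/m^2)^{1/(r+1)}$ and $l=\log(z/(mt))$. Since $r>1$, we have $l\ge1$ for small $m$. If $Z>z$, then $\xi>t$ or $G\le-l$. With $\varsigma=r/(r+1)\in(1/2,1)$, we obtain
\begin{equation}\label{tail}
\Pr(Z>z)\le Ct^{-r}+Cm^2t/z\le C(m^2/z)^{\varsigma},\qquad z\ge1/2 .
\end{equation}
Now $\log|\beta-Z|\le-q-Z$ if $Z\le1/2$, and $\log|\beta-Z|\le\log(2Z)$ otherwise. By (\ref{tail}), for small $m$,
\begin{equation}\label{est}
E\log|\beta-Z|\le-q/2-E[Z;Z\le1/2]+Cm^{2\varsigma}.
\end{equation}
Since $2\varsigma>1$, this is negative if $q\ge m$. Let therefore $q<m$, so that $A>1$. It remains to show that $E[Z;Z\le1/2]\ge m/C$.

Suppose first that $\Pr(G<1)\ge1/2$, and let $\xi_*>0$ be the lower quartile of $\xi$. By (\ref{tail}), the event $\{G<1,\ \xi\ge\xi_*,\ Z\le1/2\}$ has probability at least $1/8$ for small $m$. On it $Z\ge m\xi_*/e$, which gives the bound.

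Suppose next that $\Pr(G\ge1)>1/2$. The function $H(z)=A\log(1+z/A)$ is increasing and subadditive on $[0,\infty)$, and $H(z)\le z$. Put $u_2(g)=H(g^+)$. We always have $u_2(\beta g-m)\le u_2(g)$. For $g\ge1$, the identity $A+\beta g-m=\beta(A+g)$ gives $u_2(\beta g-m)=u_2(g)+A\log\beta\le u_2(g)-m$. Thus $\Delta u_2\le H(Z)-m\mathbf 1\{G\ge1\}$. By (\ref{tail}) and $A>1$,
\[
E[H(Z);Z>1/2]\le Cm^{2\varsigma}\Big(1+\int_0^\infty\frac{z^{-\varsigma}\,dz}{1+z/A}\Big)\le Cm^{2\varsigma}A^{1-\varsigma}=Cm\Big(\frac{m^r}{q}\Big)^{1/(r+1)} .
\]
This is at most $m/4$ if $C_1$ is large. By (\ref{bal}), $EH(Z)\ge m/2$. Hence $E[Z;Z\le1/2]\ge m/4$.

So (\ref{est}) is negative for all small $m$, uniformly over $\Pi$, and Theorem \ref{dual} gives $\Gamma<0$.

\medskip\noindent(b) We choose a small $\eta>0$, then a large $D$, and then take $m$ small. Let $N=\lceil Dm^{-r}\rceil$, so that $Nm\to\infty$ as $m\to0$. For a suitable $C_2$ we have $Nq\le1/2$. Then $\beta^N\ge1/2$ and $A\ge2Nm$.

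Let $Q$ be the quantile function of $\xi$. It satisfies $Q(t)\le Ct/(1-t)$ and $Q(1-1/N)\ge N^{1/r}/C$. For $t\in(0,1)$ put $\xi_j=Q((j-t)/N)$. Let $\Phi$ be the map obtained by applying $\xi_N,\xi_{N-1},\dots,\xi_1$ in this order. We work with $x=g+A\ge0$, for which the update is $x'=\beta x+m\xi e^{A-x}$. Define
\[
z_N(x)=m\xi_Ne^{A-x},\qquad\Psi(x)=\beta^Nx+\beta^{N-1}z_N(x),\qquad x_*=A-\log(\eta Nm).
\]
Thus $\Psi$ is the map obtained when all letters but the first are replaced by zero. For small $m$ we have $A/2+1\le x_*\le A$.

The function $\Psi(x)-x$ is strictly decreasing and tends to $-\infty$. Moreover,
\[
\Psi(x_*)-x_*\ge Nm\,(\eta m\xi_N/2-1)\ge0
\]
for large $D$, because $m\xi_N\ge D^{1/r}/C$. So $\Psi(x)-x$ decreases from $0$ to $-1$ on some compact interval $I\subset[x_*,\infty)$.

Start from $x\in I$. For $j<N$, the state to which $\xi_j$ is applied is at least
\[
\beta^{-j}\Psi(x)\ge(1+jq)(x_*-1)\ge x_*-1+jm/2 .
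\]
The corresponding increment $z_j$ is thus at most $e\eta Nm^2Q(j/N)e^{-jm/2}$. Splitting the sum at $j=N/2$, we find
\[
\sum_{j<N}z_j\le C\eta\Big(m^2\sum_{j\ge1}je^{-jm/2}+N^3m^2e^{-Nm/4}\Big)\le5C\eta
\]
for small $m$. We fix $\eta$ so that this is at most $1/4$. Then $\Psi\le\Phi\le\Psi+1/4$ on $I$, and $\Phi$ has a fixed point $x\in I$. At this point
\[
z_N(x)\ge(1-\beta^N)x-1\ge Nm/4-1,\qquad\prod_{j<N}(\beta-z_j)\ge1-Nq-\sum_{j<N}z_j\ge1/4 .
\]
Hence $|\Phi'(x)|\ge(Nm/4-2)/4\ge2$ for small $m$, uniformly in $t$. The function $g_u$ depends on $y$ only through $\xi(y)$, and (\ref{tel}) gives $\sum_jg_u(\xi_j)\ge\log2$ for every $u$. Integrating over $t$ yields $N\,Pg_u\ge\log2$. Thus $\Gamma\ge N^{-1}\log2>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{location}]
By an affine change of the data and the state, assume $\bar\omega=0$ and $s=1$. Condition \textbf{C1} holds with constant $b$. Put $k=\alpha/(1+\beta)$. Let $(F,Y)$ have a law in $\Pi$, and write $X=Y-F$ and $F'=\beta F+\alpha\psi(X)$. Since $F$ and $F'$ are bounded and have the same law,
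\[
0\le\tfrac12(1-\beta)E(F+F')^2=E[(F'-\beta F)(F+F')]=\alpha(1+\beta)\,E[F\psi(X)+k\psi(X)^2].
\]
Let $B=X\psi(X)\in[0,1)$. Using $|\psi|\le1/2$ and (\ref{mad}), we get
\[
EB=E[Y\psi(X)]-E[F\psi(X)]\le E|Y|/2+k/4\le1/2 .
\]
The derivative $\psi'(X)=(1-B)(1-2B)$ is convex in $B$, so $E\psi'(X)\ge0$. Since $\dot\phi=\beta-\alpha\psi'(X)\ge0$, Jensen's inequality gives $E\log\dot\phi\le\log\beta$. Theorem \ref{dual} yields $\Gamma\le\log\beta$.

For the last assertion, let $Y=\pm y$ with equal probabilities, where $y>1-k/2$. The solution $x$ of $x-k\psi(x)=y$ exceeds $1$, so $\psi'(x)<0$. The word $(y,-y)$ takes $-k\psi(x)$ to $k\psi(x)$ and back, with derivative $\beta-\alpha\psi'(x)>\beta$ at both steps. By (\ref{tel}), $\Gamma>\log\beta$.
\end{proof}

\end{document}
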